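\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Scheduling Stochastic Real-Time Jobs on Unreliable Workers with Ratio $\sqrt{M}/k+O_k(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a master that serves $N$ applications with $M$ specialized and unreliable workers. Jobs arrive at random, need several workers at once, and expire after one frame. Hsu, Huang, and Shieh showed that a greedy algorithm approximates the region of feasible job completion rates within a factor of $\sqrt{M}$. For every integer $k\geq2$, we give a deterministic \textit{exchange scheduling algorithm} with ratio $\sqrt{M}/k+c_k$, where $c_2=6.5$ and $c_k\leq k^{4k}$. It uses $N^k\,\mathrm{poly}(k,M)$ operations per frame. At this running time, the best earlier ratio that we know for the underlying weighted set packing problem has order $\sqrt{M/k}$. For $0<\alpha<1$ and large $M$, our algorithm attains the ratio $\sqrt{M}/(\log M)^{\alpha}$ in time $(NM)^{O((\log M)^{\alpha})}$. Assuming the randomized Satisfiability Hypothesis, we prove that the power $\alpha$ in this running time cannot be lowered. The lower bound applies to set packing, and to scheduling algorithms that converge in polynomially many frames when applications may be correlated.
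\end{abstract}

\section{Introduction}

In a distributed computing network, a job is split into tasks that run in parallel. When the workers are specialized, each job asks for its own set of workers, and it is useful only if all of them finish on time. A master that serves several applications must then choose, in every frame, some jobs that use different workers. It also has to share the completed jobs among the applications, although both the arrivals and the workers are random.

Hsu, Huang, and Shieh~\cite{hsu} formulated this problem for $N$ applications and $M$ workers. Their feasibility-optimal algorithm solves an NP-hard weighted set packing problem in every frame. Their tractable algorithm is greedy, and it fulfills every strictly feasible requirement after the requirement is divided by $\sqrt{M}$.

Set packing has a long history. Greedy ratios of order $\sqrt{M}$ appear in \cite{hkt,halldorsson,los}. The result closest to ours is due to Mu'alem and Nisan~\cite{mn}. They combine a greedy rule with an enumeration of all choices of at most $k$ sets, which gives a ratio of order $\sqrt{M/k}$. Thus the ratio $\epsilon\sqrt{M}$ was already attainable in polynomial time, with exponent $O(1/\epsilon^2)$. We know of no better trade-off in terms of $M$. Another line of work treats sets of a fixed size $s$, mostly by local search \cite{hs,ah,berman}. There the best polynomial-time ratio was recently shown to be $(1/4+o(1))s$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$~\cite{hm}. On the negative side, the hardness of the clique problem excludes the ratio $M^{1/2-\epsilon}$ unless $\mathrm{NP}=\mathrm{ZPP}$ \cite{hastad,hkt}. It also excludes $\sqrt{M}/2^{(\log M)^{3/4+\epsilon}}$ unless NP has randomized quasi-polynomial algorithms~\cite{kp}.

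In this paper, we keep the model of~\cite{hsu} and improve the trade-off quadratically. Our main result (Theorem~\ref{thm:main}) is the ratio $\sqrt{M}/k+c_k$ with $N^k\,\mathrm{poly}(k,M)$ operations per frame, where $c_k$ depends only on $k$. For large $M$, the ratio $\epsilon\sqrt{M}$ therefore costs the power $\lfloor1/\epsilon\rfloor+1$ of $N$. We then show (Theorem~\ref{thm:lower}) that the trade-off is nearly optimal when $k=(\log M)^{\alpha}$ with $0<\alpha<1$, and that polynomial time cannot gain any fixed power of $\log M$ over $\sqrt{M}$. This second result assumes the randomized Satisfiability Hypothesis, which is stronger than the assumptions above. Its scheduling version also assumes polynomial convergence and uses correlated applications.

\section{System overview}

\subsection{Network model}

We follow~\cite{hsu}. There are applications $A_1,\cdots,A_N$, workers $W_1,\cdots,W_M$, and frames $t=1,2,\cdots$. In frame $t$, application $A_i$ presents a job $\mathbf{J}_i(t)\in\{0,1\}^M$, where $J_{i,j}(t)=1$ means that the job needs worker $W_j$. Its number of tasks is $|\mathbf{J}_i(t)|$, and the zero vector stands for no job. The \textit{state} $(\mathbf{J}_1(t),\cdots,\mathbf{J}_N(t))$ is drawn from a fixed distribution, independently of the past. Its entries may be dependent within a frame.

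Two jobs \textit{interfere} if they need a common worker. Having seen the state, the master picks an interference-free set $\mathbf{D}(t)$ of nonzero jobs. We identify a job with the index of its application. Given the past, the state, and the decision, job $i\in\mathbf{D}(t)$ is completed with probability $\prod_{j:J_{i,j}(t)=1}P_{i,j}$, where the task completion probabilities $P_{i,j}$ are known. All jobs leave at the end of the frame. A scheduling algorithm $\pi$ is a possibly randomized rule for these decisions.

\subsection{Problem formulation}

Let $e_i(t;\pi)$ be $1$ if a job of $A_i$ is completed in frame $t$, and $0$ otherwise. Write
\begin{align*}
\mathscr{N}_i(T;\pi)=\frac1T\sum_{t=1}^TE[e_i(t;\pi)].
\end{align*}
Algorithm $\pi$ \textit{fulfills} a requirement $\mathbf{r}=(r_1,\cdots,r_N)\geq0$ if $\liminf_{T\to\infty}\mathscr{N}_i(T;\pi)\geq r_i$ for all $i$. The \textit{maximum feasibility region} $\mathbf{R}_{\max}$ consists of the requirements that some algorithm fulfills. A requirement is \textit{interior} if it stays in $\mathbf{R}_{\max}$ when some $\epsilon>0$ is added to every entry.

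\begin{define}\label{def:region}
Algorithm $\pi$ is \textbf{$p$-approximate to $\mathbf{R}_{\max}$} if, for every interior $\mathbf{r}$, it fulfills $\mathbf{r}/p$ when given that requirement. It has \textbf{polynomial convergence} if, in addition, there is an absolute constant $d$ such that $\mathscr{N}_i(T;\pi)\geq r_i/p-\epsilon$ for all $i$, all $\epsilon\in(0,1)$, and all $T\geq(NM/\epsilon)^d$.
\end{define}

Our goal is to make $p$ small for a given amount of computation per frame. Logarithms have base two. Running times omit polynomial factors in the bit lengths of the numbers.

\section{Scheduling algorithm design}

Section~\ref{sec:queue} recalls the optimization problem to be solved in each frame. Section~\ref{sec:exchange} presents our algorithm and its guarantee. Section~\ref{sec:limit} gives the lower bound.

\subsection{Virtual queueing network}\label{sec:queue}

Let $\mathbf{r}'$ be the requirement given to the master. As in \cite{hsu,neely}, the master keeps virtual queues with $Q_i(1)=0$ and
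\begin{align}
Q_i(t+1)=\max\{Q_i(t)+r'_i-e_i(t;\pi),0\}. \label{eq:queue}
\end{align}
Within frame $t$, job $i$ has \textit{size} $s_i=|\mathbf{J}_i(t)|$ and \textit{weight}
\begin{align}
V_i=Q_i(t)\cdot\mathbf{1}_{s_i\neq0}\prod_{j:J_{i,j}(t)=1}P_{i,j}. \label{eq:weight}
\end{align}
For a set $\mathbf{X}$ of jobs, we write $V(\mathbf{X})=\sum_{i\in\mathbf{X}}V_i$, and likewise for other quantities indexed by jobs. The problem of the frame is
\begin{align}
OPT(t)=\max\{V(\mathbf{X}):\mathbf{X}\text{ is interference-free}\}. \label{eq:opt}
\end{align}

\begin{define}
An algorithm is \textbf{$p$-approximate to Eq.~(\ref{eq:opt})} if its decision has weight at least $OPT(t)/p$ for all jobs and all nonnegative weights.
\end{define}

The \textit{greedy decision} scans the nonzero jobs in decreasing order of $V_i/\sqrt{s_i}$ and accepts each job whose workers are still free.

\begin{proposition}[\cite{los,hsu}]\label{prop:greedy}
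The greedy decision has weight at least $OPT(t)/\sqrt{M}$.
\end{proposition}

\subsection{Exchange scheduling algorithm}\label{sec:exchange}

Fix an integer $k\geq2$ and let $m=\lceil\sqrt{M}\rceil$. For sets $\mathbf{B}$ and $\mathbf{X}$ of nonzero jobs, let $\Gamma_{\mathbf{B}}(\mathbf{X})$ consist of the jobs in $\mathbf{B}$ that share a worker with some job in $\mathbf{X}$. We call them the \textit{blockers} of $\mathbf{X}$. They include all jobs in $\mathbf{B}\cap\mathbf{X}$.

\begin{algorithm}[t]
\caption{Exchange scheduling algorithm in frame $t$.}
\label{alg:exchange}
Compute the weights in Eq.~(\ref{eq:weight}) and drop the jobs of weight zero. If none remains, set $\mathbf{D}\leftarrow\emptyset$ and go to Line~\ref{line:perform}\;
$\mathbf{D}\leftarrow$ a set of largest weight among the greedy decision and all interference-free sets of at most $k$ jobs\label{line:init}\;
\Repeat{$V(\mathbf{B})<ku$}{
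$u\leftarrow(1+1/M)\,V(\mathbf{D})/k$\label{line:target}\;
$v_i\leftarrow V_i-us_i/(2m)$ for all $i$\label{line:price}\;
$\mathbf{E}\leftarrow\{i:V_i\leq u,\ v_i>0\}$ and $\mathbf{B}\leftarrow\emptyset$\;
\While{$V(\mathbf{B})<ku$}{
Find an interference-free $\mathbf{X}\subseteq\mathbf{E}$ with $|\mathbf{X}|\leq k$ that maximizes $v(\mathbf{X})-v(\Gamma_{\mathbf{B}}(\mathbf{X}))$\label{line:search}\;
\lIf{the maximum is below $u/M$}{leave the while loop}
$\mathbf{B}\leftarrow(\mathbf{B}\setminus\Gamma_{\mathbf{B}}(\mathbf{X}))\cup\mathbf{X}$\label{line:swap}\;
}
\lIf{$V(\mathbf{B})\geq ku$}{$\mathbf{D}\leftarrow\mathbf{B}$}
}
Perform $\mathbf{D}(t)=\mathbf{D}$, then update the queues by Eq.~(\ref{eq:queue})\label{line:perform}\;
\end{algorithm}

Alg.~\ref{alg:exchange} starts (in Line~\ref{line:init}) from the better of a greedy decision and an enumeration, following the idea of~\cite{mn}. It then works in rounds. Each round sets a target $ku$ slightly above the best weight found so far (Line~\ref{line:target}). It charges the price $u/(2m)$ for each worker, which leaves job $i$ with the \textit{net weight} $v_i$ (Line~\ref{line:price}). It then raises the net weight of a tentative decision $\mathbf{B}$ by exchanges, each of which inserts at most $k$ jobs and removes their blockers (Line~\ref{line:swap}). The first round that misses its target is the last one.

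Exchanges of this kind are classical \cite{hs,ah,berman}, and so is the pricing of resources. Our gain comes from the following observation. With these prices, only the jobs of $\mathbf{B}$ with weight above $u/k$ can block too much net weight. If the target is missed, there are fewer than $k^2$ such jobs. By the pigeonhole principle, nearly all jobs of an optimal decision then fall into groups of $k$ that have the same heavy blockers. Such a group pays for the removal of those blockers only once.

To state the resulting bound, define
\begin{align*}
h_k&=\sum_{j=1}^{4k-1}\binom{k^2-1}{j},\qquad c_k=2+\frac{2+(k-1)h_k}{k},\\
p_k&=\min\left\{\sqrt{M},\ \frac{\sqrt{M}}{k}+c_k\right\}.
\end{align*}
Then $c_2=6.5$ and $c_3<173$. For $k\geq4$, we have $c_k\leq h_k+2\leq\sum_{j=0}^{4k}\binom{k^2}{j}\leq(ek/4)^{4k}$. Hence $c_k\leq k^{4k}$ for all $k\geq2$.

\begin{lemma}\label{lem:frame}
For every $k\geq2$, Alg.~\ref{alg:exchange} is $p_k$-approximate to Eq.~(\ref{eq:opt}). It uses $O(k^2N^kM^3\log(2M))$ operations per frame.
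\end{lemma}
\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

Lemma~\ref{lem:frame} allows arbitrary weights, so it is also a result about weighted set packing. A Lyapunov argument carries it over to the feasibility region.

\begin{theorem}\label{thm:main}
For every $k\geq2$, Alg.~\ref{alg:exchange} is $p_k$-approximate to $\mathbf{R}_{\max}$ and has polynomial convergence. More precisely, if $\mathbf{r}\in\mathbf{R}_{\max}$ and the algorithm is given $\mathbf{r}'=\mathbf{r}/p_k$, then
\begin{align*}
\mathscr{N}_i(T;\textup{Alg.~\ref{alg:exchange}})\geq\frac{r_i}{p_k}-\sqrt{\frac{N}{T}}\quad\text{for all $i$ and $T$.}
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}\label{rem:growing}
The parameter $k$ may grow with $M$. Fix $0<\alpha<1$ and take $k=\lceil2(\log M)^{\alpha}\rceil$. Then $c_k=M^{o(1)}$, so $p_k\leq\sqrt{M}/(\log M)^{\alpha}$ for large $M$. The time per frame is $(NM)^{O((\log M)^{\alpha})}$. For the same ratio, the bound of~\cite{mn} has the power $2\alpha$ in the exponent.
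\end{remark}

\subsection{Limit of the trade-off}\label{sec:limit}

We next show that the power $\alpha$ in Remark~\ref{rem:growing} is optimal under a complexity assumption. The Exponential Time Hypothesis is not suitable, since refutations of it were announced in 2026. As advocated in~\cite{sh-new}, we use the Satisfiability Hypothesis of Stearns and Hunt~\cite{sh}, which those results leave open. We need its randomized form.

\begin{hypothesis}\label{hyp:sh}
For every $\epsilon>0$, no bounded-error randomized algorithm decides the satisfiability of CNF formulas of length $L$ in time $O(2^{L^{1-\epsilon}})$.
\end{hypothesis}

We also use the PCP theorem with proofs of quasi-linear length.

\begin{proposition}[\cite{bss,dinur}]\label{prop:pcp}
There are a constant $\gamma\in(0,1)$ and a polynomial-time map from CNF formulas of length $L$ to 3-CNF formulas $\varphi$ with $n\leq L(\log L)^{O(1)}$ clauses, with the following property. If the input is satisfiable, so is $\varphi$. Otherwise, every assignment violates at least $\gamma n$ clauses of $\varphi$.
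\end{proposition}

The next lemma turns $\varphi$ into jobs. Its essential feature is that $K$ jobs are checked against each other with only $O(K^2)$ workers. An extra factor of $\log K$ here would lose all powers $\alpha\leq1/2$.

\begin{lemma}\label{lem:gap}
There are an integer constant $C$ and a randomized algorithm as follows. Its input is a 3-CNF formula $\varphi$ with $n$ clauses and a positive integer $b$ such that $\tau=\lceil n/b\rceil$ satisfies $\tau^2\leq2^b$. Let $K=2^{5b}$. In time $2^{O(b)}$, the algorithm lists $N\leq2^{O(b)}$ nonzero jobs on $M=CK^2$ workers such that:
\begin{enumerate}
\item If $\varphi$ is satisfiable, some $K$ jobs are interference-free.
\item If every assignment violates at least $\gamma n$ clauses, then with probability at least $1-2^{1-n}$, every interference-free set has fewer than $4\tau$ jobs.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
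\end{proof}

\begin{theorem}\label{thm:lower}
Assume Hypothesis~\ref{hyp:sh}. Fix $0\leq\alpha'<\alpha$ and let $p=\sqrt{M}/(\log M)^{\alpha}$. No randomized algorithm with time $(NM)^{O((\log M)^{\alpha'})}$ per frame has either of the following properties on all networks with sufficiently large $M$:
\begin{enumerate}
\item it is $p$-approximate to Eq.~(\ref{eq:opt}), even just in expectation and for unit weights;
\item it is $p$-approximate to $\mathbf{R}_{\max}$ with polynomial convergence.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The case $\alpha'=0$ covers polynomial time. The second item needs some condition beyond the time per frame, because schedulers with exponential memory can store good decisions for every state and improve them slowly; see the discussion in~\cite{lls}.

\section{Numerical examples}

We compare the algorithms on two instances of Eq.~(\ref{eq:opt}) that can be evaluated exactly. In both, $\epsilon>0$ is small. The first shows that the ratio $\sqrt{M/k}$ is a real limitation of the starting point in Line~\ref{line:init}.

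\begin{example}
Arrange $M=k\ell^2$ workers in $k$ square grids of side $\ell\geq2$. In each grid, every row is a job of weight $1$, and one column is a job of weight $1+\epsilon$. The greedy decision and the enumeration both select the $k$ columns, whereas the rows have total weight $k\ell$. Their ratio is thus $\sqrt{M/k}/(1+\epsilon)$. For $k=2$ and $M=20{,}000$, this is almost $100$. For the same values, the guarantee of~\cite{hsu} is about $141.4$, and Alg.~\ref{alg:exchange} has ratio below $77.3$ on every instance.
\end{example}

The second shows that the leading term in Lemma~\ref{lem:frame} is exact.

\begin{example}
Take one grid of side $\ell>k$, so $M=\ell^2$. Every row is a job of weight $1$, and $k$ of the columns are jobs of weight $1+\epsilon$. Line~\ref{line:init} selects these columns, and so does the first exchange. Any exchange that inserts a row must remove all $k$ columns, and so it loses net weight. Alg.~\ref{alg:exchange} therefore stops with ratio $\sqrt{M}/(k(1+\epsilon))$.
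\end{example}

Since $c_k$ grows quickly, larger values of $k$ improve our guarantee only in large networks. For instance, $p_3$ falls below $p_2$ at about $M=10^6$.

\section{Concluding remarks}

Pricing the workers and exchanging up to $k$ jobs lowers the ratio for the feasibility region from $\sqrt{M}$ to $\sqrt{M}/k+O_k(1)$. Under the assumptions of Theorem~\ref{thm:lower}, the running time is nearly optimal when $k=(\log M)^{\alpha}$ with $0<\alpha<1$. We have not proved a matching lower bound for fixed $k$. In particular, it remains open whether polynomial time allows an unbounded gain over $\sqrt{M}$ that is smaller than every power of $\log M$.

\appendices

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

We may assume $OPT(t)>0$. The sets $\mathbf{B}$ and $\mathbf{D}$ are interference-free throughout the algorithm.

\textit{Running time.} Every exchange raises $v(\mathbf{B})$ by at least $u/M$. Just before an exchange, $v(\mathbf{B})\leq V(\mathbf{B})<ku$. Hence a round has at most $kM$ exchanges. Every round but the last multiplies $V(\mathbf{D})$ by at least $1+1/M$. By Proposition~\ref{prop:greedy}, there are $O(M\log(2M))$ rounds. Line~\ref{line:search} examines $O(N^k)$ sets, each in $O(kM)$ operations. The product of these bounds is the stated time, and it dominates the other lines.

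\textit{The last round.} From now on, $u$, $v$, $\mathbf{E}$, and $\mathbf{B}$ have their values at the end of the last round, and $\Gamma=\Gamma_{\mathbf{B}}$. Let $APX=V(\mathbf{D})$ be the weight of the output. Then $ku=(1+1/M)APX$ and $V(\mathbf{B})<ku$. Moreover, every interference-free $\mathbf{X}\subseteq\mathbf{E}$ with $|\mathbf{X}|\leq k$ satisfies
\begin{align}
v(\mathbf{X})<v(\Gamma(\mathbf{X}))+u/M. \label{eq:local}
\end{align}

Let $\mathbf{O}$ be an optimal decision consisting of jobs of positive weight, and let $\mathbf{O}'=\mathbf{O}\cap\mathbf{E}$. By Line~\ref{line:init}, any $k$ or fewer jobs of $\mathbf{O}$ have total weight at most $APX<ku$. So fewer than $k$ jobs of $\mathbf{O}$ have weight above $u$, and together they weigh at most $APX$. Every other job $o\in\mathbf{O}$ has $V_o=v_o+us_o/(2m)$, where $v_o\leq0$ unless $o\in\mathbf{O}'$. Since $\sum_{o\in\mathbf{O}}s_o\leq M\leq m^2$, we obtain
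\begin{align}
OPT(t)\leq APX+\frac{mu}{2}+v(\mathbf{O}'). \label{eq:split}
\end{align}

\textit{Charges.} For $i\in\mathbf{B}$, let $y_i=mV_i/(2ks_i)$. Call $i$ \textit{heavy} if $V_i>u/k$ and \textit{light} otherwise. As $V(\mathbf{B})<ku$, there are at most $k^2-1$ heavy jobs. The numbers $y_i$ have three properties.
\begin{itemize}
\item Maximizing a quadratic in $s_i$ gives
\begin{align*}
s_iv_i=s_i\left(V_i-\frac{us_i}{2m}\right)\leq\frac{mV_i^2}{2u},
\end{align*}
that is, $v_i\leq(kV_i/u)\,y_i$. Since $V_i\leq u$, we have
\begin{align}
v_i\leq ky_i\text{ for heavy }i,\qquad v_i\leq y_i\text{ for light }i. \label{eq:y1}
\end{align}
\item Since $v_i>0$, we have $V_i/s_i>u/(2m)$. Thus
\begin{align}
y_i>u/(4k). \label{eq:y2}
\end{align}
\item Job $i$ shares a worker with at most $s_i$ jobs of the interference-free set $\mathbf{O}'$. Writing $\Gamma(o)$ for $\Gamma(\{o\})$, we get
\begin{align}
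\sum_{o\in\mathbf{O}'}y(\Gamma(o))\leq\sum_{i\in\mathbf{B}}s_iy_i=\frac{mV(\mathbf{B})}{2k}<\frac{mu}{2}. \label{eq:y3}
\end{align}
\end{itemize}

\textit{Exceptional jobs.} Call $o\in\mathbf{O}'$ \textit{exceptional} if
\begin{align}
v_o\geq y(\Gamma(o))+u/M. \label{eq:exceptional}
\end{align}
We claim that at most $(k-1)h_k$ jobs are exceptional.

Let $o$ be exceptional, and let $\mathbf{H}(o)$ be the set of heavy jobs in $\Gamma(o)$. Since $v_o<u$, Eq.~(\ref{eq:y2}) gives $|\mathbf{H}(o)|\leq|\Gamma(o)|<4k$. Also, $\mathbf{H}(o)$ is not empty. Otherwise Eqs.~(\ref{eq:y1}) and (\ref{eq:exceptional}) would contradict Eq.~(\ref{eq:local}) for $\mathbf{X}=\{o\}$. Hence $\mathbf{H}(o)$ takes at most $h_k$ values.

Suppose that a set $\mathbf{X}$ of $k$ exceptional jobs has a common value $\mathbf{H}$. Then
\begin{align*}
v(\mathbf{X})-\frac{ku}{M}
&\overset{(a)}{\geq}k\,y(\mathbf{H})+\sum_{o\in\mathbf{X}}y(\Gamma(o)\setminus\mathbf{H})\\
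&\overset{(b)}{\geq}k\,y(\mathbf{H})+y(\Gamma(\mathbf{X})\setminus\mathbf{H})
\overset{(c)}{\geq}v(\Gamma(\mathbf{X})).
\end{align*}
Here (a) sums Eq.~(\ref{eq:exceptional}) over $\mathbf{X}$; (b) holds because each job of $\Gamma(\mathbf{X})\setminus\mathbf{H}$ is counted at least once; and (c) is Eq.~(\ref{eq:y1}), as all those jobs are light. The set $\mathbf{X}\subseteq\mathbf{O}'$ is interference-free, so this contradicts Eq.~(\ref{eq:local}). Each value of $\mathbf{H}(o)$ thus occurs at most $k-1$ times, which proves the claim.

\textit{The ratio.} Each exceptional job has $v_o<u$. Each of the at most $M$ other jobs of $\mathbf{O}'$ violates Eq.~(\ref{eq:exceptional}). By Eq.~(\ref{eq:y3}),
\begin{align*}
v(\mathbf{O}')\leq\frac{mu}{2}+u+(k-1)h_ku.
\end{align*}
Let $\rho=(m+1+(k-1)h_k)/k$. Since $m\leq\sqrt{M}+1$, we have $\rho+2\leq\sqrt{M}/k+c_k$. Eq.~(\ref{eq:split}) now yields
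\begin{align*}
OPT(t)\leq APX+ku\rho=\left(1+\rho+\frac{\rho}{M}\right)APX.
\end{align*}
If $\rho\leq M$, the ratio is at most $\rho+2$. By Proposition~\ref{prop:greedy}, the ratio is always at most $\sqrt{M}$, which is below $\rho+2$ when $\rho>M$. In both cases it is at most $p_k$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the standard quadratic drift argument~\cite{neely}. For a fixed vector $\mathbf{q}\geq0$, let $\Phi(\mathbf{q})$ be the expectation of the optimum in Eq.~(\ref{eq:opt}) over the state, when the queue sizes equal $\mathbf{q}$. Any algorithm $\pi$ satisfies $\sum_iq_iE[e_i(t;\pi)]\leq\Phi(\mathbf{q})$ in every frame. Apply this to an algorithm that fulfills $\mathbf{r}$, and average over the frames. This gives
\begin{align}
\sum_iq_ir_i\leq\Phi(\mathbf{q})\quad\text{for all }\mathbf{q}\geq0. \label{eq:support}
\end{align}

Now run Alg.~\ref{alg:exchange} with $r'_i=r_i/p_k\in[0,1]$, and abbreviate its completion indicators by $e_i(t)$. Let $\mathbf{Q}(t)$ be the vector of queue sizes and let $\mathscr{L}(t)=\sum_iQ_i(t)^2$. Then
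\begin{align*}
&E[\mathscr{L}(t+1)-\mathscr{L}(t)\mid\mathbf{Q}(t)]\\
&\overset{(a)}{\leq}N+2\sum_iQ_i(t)\bigl(r'_i-E[e_i(t)\mid\mathbf{Q}(t)]\bigr)\\
&\overset{(b)}{\leq}N+\frac{2}{p_k}\Bigl(\sum_iQ_i(t)r_i-\Phi(\mathbf{Q}(t))\Bigr)\overset{(c)}{\leq}N.
\end{align*}
Here (a) squares Eq.~(\ref{eq:queue}); (b) uses Lemma~\ref{lem:frame} and the independence of the state from $\mathbf{Q}(t)$; and (c) is Eq.~(\ref{eq:support}).

It follows that $E[\mathscr{L}(T+1)]\leq NT$, and so $E[Q_i(T+1)]\leq\sqrt{NT}$. Eq.~(\ref{eq:queue}) also gives $Q_i(T+1)\geq Tr'_i-\sum_{t=1}^Te_i(t)$. Taking expectations and dividing by $T$ proves the stated inequality. In particular, Definition~\ref{def:region} holds with $d=2$.

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Our jobs represent partial assignments, as in~\cite{fglss}, to random bundles of clauses, as in \cite{zuckerman,cck}. Their agreement is tested with lines in a finite plane, a device of Lee, Svensson, and Thiery~\cite{lst}. To save workers, we attach the jobs to the links of a locally sparse graph on the bundles, so that one plane tests many pairs of links at once.

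Let $\kappa=\lceil8/\gamma\rceil$, $\Delta=2^b$, and $q=\Delta^4$. Let $\mathbb{F}$ be the field with $4\Delta$ elements.

\textit{Bundles and links.} For each $g\in\{1,\cdots,q\}$, draw $\kappa b$ clauses of $\varphi$ uniformly and independently. They form \textit{bundle} $g$. Let $Z_g$ be the set of their variables, so $|Z_g|\leq3\kappa b$.

Draw independent uniform permutations $\sigma_1,\cdots,\sigma_{\Delta}$ of $\{1,\cdots,q\}$. A \textit{link} is a pair $(g,j)$ with $1\leq j\leq\Delta$. Its \textit{ends} are the bundles $g$ and $\sigma_j(g)$, which may coincide. There are $q\Delta=K$ links, and every bundle is an end of at most $2\Delta$ links.

\textit{Workers.} For every ordered pair $(g,g')$ of bundles, including those with $g=g'$, create $3\kappa$ separate copies of the plane $\mathbb{F}^2$. The points of these planes are the workers. Thus
\begin{align*}
M=q^2\cdot3\kappa\cdot(4\Delta)^2=48\kappa K^2,
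\end{align*}
and we set $C=48\kappa$.

Say that a link \textit{touches} $(g,g')$ if $g$ or $g'$ is one of its ends. At most $4\Delta$ links touch $(g,g')$, so we can give them distinct \textit{intercepts} in $\mathbb{F}$ for this pair. We also encode the assignments to $Z_g\cap Z_{g'}$ injectively as vectors in $\mathbb{F}^{3\kappa}$, by storing at most $b$ bits in each coordinate.

\textit{Jobs.} There is one job for each link $\lambda$ and each assignment $z$ to the variables of its ends that satisfies all clauses of both ends. Suppose that $\lambda$ touches $(g,g')$ and has intercept $\beta$ there. Then $z$ is defined on $Z_g\cap Z_{g'}$. Let $(a_1,\cdots,a_{3\kappa})$ encode its restriction to this set. For every $\nu$, the job needs the line
\begin{align*}
\{(x,a_{\nu}x+\beta):x\in\mathbb{F}\}
\end{align*}
in the $\nu$-th plane of $(g,g')$. It needs no workers of the pairs that $\lambda$ does not touch. There are at most $K2^{6\kappa b}$ jobs, and the construction takes time $2^{O(b)}$.

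Two lines of this form are disjoint exactly when they have the same slope and different intercepts.

\textit{First property.} Restrict a satisfying assignment to the ends of each link. This gives $K$ jobs. In every plane, their lines have a common slope and distinct intercepts. So the jobs are interference-free.

\textit{Second property.} Suppose that every assignment violates at least $\gamma n$ clauses. We exclude two bad events.
\begin{itemize}
\item Some assignment satisfies all clauses of $\tau$ distinct bundles. At most $3n$ variables occur in $\varphi$, and $b\tau\geq n$. So this event has probability at most
\begin{align*}
2^{3n}q^{\tau}(1-\gamma)^{\kappa b\tau}\leq2^{3n+4b\tau-8b\tau}\leq2^{-n}.
\end{align*}
\item Some set $U$ of $\tau$ bundles contains both ends of $4\tau$ links. For a fixed $U$, there are $\tau\Delta$ links $(g,j)$ with $g\in U$. A uniform permutation maps $f$ given points into $U$ with probability at most $(\tau/q)^f$, and the permutations are independent. Since $\tau^2\leq\Delta$ and $q=\Delta^4$, this event has probability at most
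\begin{align*}
q^{\tau}(\tau\Delta)^{4\tau}\left(\frac{\tau}{q}\right)^{4\tau}\leq q^{\tau}\left(\frac{\Delta^2}{q}\right)^{4\tau}=q^{-\tau}\leq2^{-n}.
\end{align*}
\end{itemize}

Assume that neither event occurs, and take an interference-free set of jobs. Their links are distinct, because two jobs of one link have equal intercepts and therefore interfere.

Suppose that two of these jobs both assign some variable. That variable lies in $Z_g\cap Z_{g'}$ for an end $g$ of the first link and an end $g'$ of the second. Both links touch $(g,g')$, so the two jobs have equal slopes in all planes of this pair. The encoding is injective, so they agree on the variable.

Hence a single assignment extends all these partial assignments. It satisfies every bundle that is an end of one of the links. As the first event does not occur, there are fewer than $\tau$ such bundles, and they lie in some set $U$ of size $\tau$. As the second event does not occur, there are fewer than $4\tau$ links, and so fewer than $4\tau$ jobs.

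\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Suppose that such an algorithm $\pi$ exists. Lowering $\alpha$ slightly only weakens its guarantee, so we may take $\alpha$ rational. Given a CNF formula of length $L$, compute $\varphi$ by Proposition~\ref{prop:pcp}. We may assume that $n$ exceeds any fixed constant, since smaller cases can be solved by enumeration. Let
\begin{align*}
b=\left\lceil(64Cn)^{1/(1+\alpha)}\right\rceil.
\end{align*}
For large $n$, the number $\tau=\lceil n/b\rceil$ satisfies $\tau\leq2n/b$ and $\tau^2\leq2^b$. Apply Lemma~\ref{lem:gap}. Then $p\geq1$ and $b\leq\log M=O(b)$, so
\begin{align}
\frac{K}{p}=\frac{(\log M)^{\alpha}}{\sqrt{C}}\geq\frac{b^{\alpha}}{C}\geq\frac{64n}{b}\geq32\tau. \label{eq:gap}
\end{align}
If $N<K$, the formula is unsatisfiable and we stop. Otherwise, we describe a \textit{trial} that outputs an interference-free set of the listed jobs, of expected size at least $8\tau$ when $\varphi$ is satisfiable.

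If $\pi$ has the first property, a trial runs it on the listed jobs with unit weights. The bound follows from Eq.~(\ref{eq:gap}).

If $\pi$ has the second property, we simulate a network with $N$ applications and all $P_{i,j}=1$. In each frame, the listed jobs are handed to the applications after an independent uniform cyclic shift. We give $\pi$ the requirement $r'_i=16\tau/N$ for all $i$. With $\epsilon=8\tau/N<1$, we run it for $T=\lceil(NM/\epsilon)^d\rceil$ frames and output its largest decision. A trial in which $\pi$ exceeds its time bound or makes an invalid decision outputs the empty set.

To check this trial, let $\varphi$ be satisfiable. Always scheduling the same $K$ listed jobs gives each application the rate $K/N$. By Eq.~(\ref{eq:gap}), $pr'_i\leq K/(2N)$, so $p\mathbf{r}'$ is interior. Polynomial convergence gives $\sum_i\mathscr{N}_i(T;\pi)\geq8\tau$. The largest decision is at least as large as the average one, which proves the bound.

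In either case, run $N$ independent trials. Answer ``satisfiable'' exactly when some output has at least $4\tau$ jobs. An output has at most $N$ jobs. So for satisfiable $\varphi$, each trial succeeds with probability at least $4\tau/N\geq4/N$, and the error probability is at most $e^{-4}$. For unsatisfiable $\varphi$, it is at most $2^{1-n}$ by Lemma~\ref{lem:gap}.

The procedure simulates $2^{O(b)}$ frames, each in time $2^{O(b^{1+\alpha'})}$. Apart from the polynomial time of Proposition~\ref{prop:pcp}, the total is
\begin{align*}
2^{O(b^{1+\alpha'})}=2^{O\left(n^{(1+\alpha')/(1+\alpha)}\right)}.
\end{align*}
Since $\alpha'<\alpha$ and $n\leq L(\log L)^{O(1)}$, this is $O(2^{L^{1-\delta}})$ for some $\delta>0$, contrary to Hypothesis~\ref{hyp:sh}.

\end{document}
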